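\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Testing for a shared subspace hidden in the bulk of high-dimensional covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
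Covariance structure common to several high-dimensional datasets is usually sought among the spikes. A shared subspace may instead have its eigenvalues in the middle of the spectrum, where it produces no outlier. We ask how well one can then tell whether anything is shared. For Gaussian datasets with general bulk spectra, we compare a model with a shared subspace of fixed rank to one in which nothing is shared and each dataset keeps exactly the same distribution. We find the limit of the likelihood ratio in the proportional-growth regime. It is governed by an explicit finite matrix $\cB$. If the spectral radius of $\cB$ is at least one, sharing can be detected consistently. Otherwise the log likelihood ratio is asymptotically normal with variance $-\frac12\log\det(I-\cB)$, which gives the exact power envelope over all tests. A test built from alternating products of transformed sample covariance matrices attains the envelope without knowing the bulk spectra.
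\end{abstract}

\section{Introduction}

Before borrowing strength from a background dataset, an analyst needs to know whether it has anything in common with the target. Yoon, Kim, Jung and Ahn \cite{YKJA} formalize this through the \emph{partially shared subspace} (PSS) model. Two covariance matrices have a common invariant subspace, in which their eigenbases may differ by a rotation. The shared eigenvalues may occupy any position among the spikes, and the estimated shared rank serves as a diagnostic for the presence of sharing. The theory requires an isotropic bulk, and spikes large enough to be visible in each dataset separately.

We take arbitrary position literally, and let the shared eigenvalues lie \emph{inside the bulk} of a general spectrum. A shared direction is then an ordinary population eigenvector, and no single dataset carries any evidence that it is special. The only evidence is the relative orientation of the sample eigenbases. Can sharing still be detected, and with what power? We make three contributions.

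First, we answer the question exactly (Theorem~\ref{thm:main}), for any fixed number of datasets, any fixed shared rank, and any rotations within the shared subspace. For two datasets and one shared direction, each dataset contributes a number $\chi_k$, the chi-square divergence of the sample spectrum seen from that direction from the overall sample spectrum. Consistent detection is possible if and only if $\chi_1\chi_2\ge1$. Below this threshold, the best limiting power at level $\alpha$ is
\[
\Phi\Big(\sqrt{-\tfrac12\log(1-\chi_1\chi_2)}-z_\alpha\Big).
\]

Second, we give a test that attains this power against a specified shared block (Theorem~\ref{thm:test}). Its level is valid in finite samples, and it does not use the population bulk spectra. In an explicit example whose shared eigenvalue equals the average eigenvalue, $2.5$ observations per variable suffice for consistent detection.

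Third, we give a way to analyze a likelihood ratio that has no tractable formula. With a general bulk, the likelihood contains orthogonal group integrals of full rank. Their logarithms have order $p^2$ in dimension $p$, whereas the power depends on terms of order one. We never evaluate them. A convexity argument identifies the posterior up to a factor $e^{o(p)}$, and the sign symmetry of sample eigenvectors then supplies the constant-order term.

Section~\ref{sec:model} defines the model and Section~\ref{sec:results} states the results. Section~\ref{sec:examples} works out two examples, and Section~\ref{sec:discussion} lists what remains open. The algorithm and the proofs are in the appendices.

\subsubsection*{Related work}

\textit{Common principal components.} Partially common eigenvectors and subspaces were studied in fixed dimension by Flury \cite{Flury} and Schott \cite{Schott}. High-dimensional procedures such as \cite{YKJA,XWF} compare spiked sample eigenvectors, which are unavailable here.

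\noindent\textit{Thresholds for several datasets.} Baharav et al.\ \cite{BNIM} find the phase transition of optimally weighted stacking. Du, Hu and Lepsveridze \cite{DHL} obtain sharp detection and recovery thresholds for two views with correlated spikes, and Yang, Sen and Lu \cite{YSL} obtain sharp spectral thresholds for many Wigner views. These papers allow imperfectly aligned signals, which we do not, but their noise is isotropic. We treat general bulks and determine the limiting power as well as the threshold.

\noindent\textit{Power below a phase transition.} Limiting likelihood ratios are known for the classical spiked models \cite{OMH,JO,EKJ,BM}. For one sample with a general bulk, Dobriban \cite{Dob} finds the best test among linear spectral statistics. To our knowledge, an envelope over all tests was not known for sharing with general bulks. Our last step is Janson's second-moment argument \cite{Janson}, used for spiked matrices in \cite{BM}. Overlap concentration also drives the proof in \cite{EKJ}.

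\noindent\textit{Random matrix tools.} Our transformation of the sample eigenvalues is the overlap function of Ledoit and P\'ech\'e \cite{LP}. Its additive analogue and trace-free iterations appear in the algorithms of Dudeja, Liu and Ma \cite{DLM}. C\'ebron and Gilliers \cite{CG} show that unitary rotations fixing a vector produce conditional and cyclic-conditional freeness. Theorem~\ref{thm:cycles} and Lemma~\ref{lem:words} are real, finite-rank counterparts of their results. Our main contribution is the matching bound on all tests.

\subsubsection*{Notations}

We write $\cO^{p\times r}$ for the $p\times r$ matrices with orthonormal columns and $dV$ for the uniform probability measure on this set. Matrices carry the Frobenius inner product $\ip\cdot\cdot$, with norm $|\cdot|$, and $\|\cdot\|$ is the operator norm. For symmetric $A,B$, the operator $A\otimes B$ maps $Y$ to $AYB$. If $S=\sum_i\lambda_iu_iu_i^\top$ and $f$ takes values in the symmetric $r\times r$ matrices, then $f(S)=\sum_iu_iu_i^\top\otimes f(\lambda_i)$ is a symmetric operator on $\R^{p\times r}$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Limits of random quantities are in probability unless marked $\Rightarrow$, which denotes convergence in law. The constants $C,\kappa>0$ may change from line to line.

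\section{Covariance model with a hidden shared subspace}\label{sec:model}

\subsection{Setup}

Fix $K\ge2$ and $r\ge1$. Given $\Sigma_1,\dots,\Sigma_K$, we observe independent matrices $X_k\in\R^{p\times n_k}$ with i.i.d.\ $N(0,\Sigma_k)$ columns, and we set $S_k=X_kX_k^\top/n_k$. Dataset $k$ has a fixed positive definite $r\times r$ block $T_k$. Its other $p-r$ population eigenvalues form a deterministic diagonal matrix $D_k$. The matrices $T_k$ need not commute.

\subsection{The two hypotheses}

Let
\begin{equation}\label{eq:model}
\Sigma_k=V_kT_kV_k^\top+W_kD_kW_k^\top .
\end{equation}
Given $V_1,\dots,V_K\in\cO^{p\times r}$, the $W_k$ are independent, uniformly distributed orthonormal bases of $\mathrm{span}(V_k)^\perp$. Thus the distinct parts are in generic position. We test
\[
\PP_0:\ V_1,\dots,V_K\text{ independent and uniform}
\quad\text{against}\quad
\PP_1:\ V_1=\dots=V_K=V\text{ uniform}.
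\]
Each $X_k$ has the same law under both hypotheses. If $\pi_k$ is the posterior density of $V_k$ given $X_k$ alone, the likelihood ratio of the data is
\begin{equation}\label{eq:LR}
\Lambda=\int\prod_{k=1}^K\pi_k(V)\,dV .
\end{equation}

\begin{remark}
Take $K=2$, and let all but boundedly many entries of $D_k$ equal one. In the notation of \cite{YKJA}, put $T_1=I+\Lambda_S$ and $T_2=I+R\Gamma_SR^\top$. Then $\PP_1$ is the PSS model with randomly oriented distinct subspaces. The null $\PP_0$ has the same spikes and shared rank zero.
\end{remark}

\section{Testing the model}\label{sec:results}

We first describe how a hidden direction spreads over the sample eigenvectors. We then introduce statistics that compare the datasets, and show that they exhaust the information about sharing.

\subsection{Asymptotics of sample eigenstructure}

\begin{assumption}\label{ass:1}
For each $k$, $p/n_k\to c_k\in(0,\infty)\setminus\{1\}$. The entries of $D_k$ stay in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to $H_k$.
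\end{assumption}

By the standard bounds on Gaussian singular values, there is a compact interval $\cI_k^+\subset(0,\infty)$ that contains the nonzero eigenvalues of $S_k$ with probability tending to one. Put $\cI_k=\cI_k^+$ if $c_k<1$ and $\cI_k=\cI_k^+\cup\{0\}$ if $c_k>1$. We omit $k$ when discussing one dataset. The following facts are known \cite{RM,SC}.

\begin{prop}\label{prop:known}
Under Assumption~\ref{ass:1}, the empirical spectral distribution of $S$ converges to a law $\mu$. The Stieltjes transform $m$ of $c\mu+(1-c)\delta_0$ satisfies
\[
z=\zeta(m(z)),\qquad \zeta(m)=-\frac1m+c\int\frac{s\,dH(s)}{1+sm},\qquad \im z>0,
\]
and extends continuously to $\R\setminus\{0\}$. For $\im z>0$ and matrices $\Theta$ of bounded nuclear norm that are deterministic given $\Sigma$,
\[
\tr\Theta\big\{(S-z)^{-1}+z^{-1}(I+m(z)\Sigma)^{-1}\big\}\to0 .
\]
\end{prop}

\begin{assumption}\label{ass:2}
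For each $k$, a compact set $\cD_k\subset(0,\infty)$ contains the eigenvalues of $T_k$ and all but boundedly many entries of $D_k$, and
\[
c_k\int\frac{s^2}{(s-t)^2}\,dH_k(s)>1\qquad\text{for all }t\in\cD_k .
\]
\end{assumption}

The integral may be infinite. The inequality says that $t$ is strictly below the phase transition for generalized spikes \cite{BY}; for $H=\delta_1$ it reads $|t-1|<\sqrt c$. It holds on the whole support of $H$ when $H$ is finitely supported. It also does so when $H$ has a continuous density that is positive inside an interval and vanishes at most linearly at its ends. The exceptional entries of $D_k$ allow distinct spikes.

For $t\in\cD$, define
\begin{equation}\label{eq:h}
h(\lambda;t)=\frac{ct}{\lambda|1+tm(\lambda)|^2}\quad(\lambda>0),
\qquad
h(0;t)=\frac{c}{(c-1)(1+tm(0))}\quad(c>1).
\end{equation}

\begin{lem}\label{lem:h}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, $h(\cdot\,;t)$ is continuous and positive on $\cI$. Let $h_k(\lambda)=h_k(\lambda;T_k)$, defined by functional calculus in the second argument. For every continuous scalar function $f$,
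\[
V_k^\top f(S_k)V_k\to\int f\,h_k\,d\mu_k .
\]
In particular, $\int h_k\,d\mu_k=I_r$.
\end{lem}

Since $\mu_k$ has no atom in $(0,\infty)$, every sample eigenvector with a nonzero eigenvalue is asymptotically orthogonal to the shared subspace. We extend each $h(\cdot\,;t)$ continuously to $\R$, bounded above and away from zero, and write $g_k=h_k^{-1}$.

\subsection{Cycle statistics}

Let $f=(f_1,\dots,f_K)$ consist of bounded continuous functions with symmetric $r\times r$ values and $\int f_k\,d\mu_k=0$. For two such tuples, let $\cB(f,f')$ be the $K\times K$ block matrix with zero diagonal blocks and $(k,l)$ block $\int f_l\otimes f'_l\,d\mu_l$ for $l\ne k$. The important tuple is $f^*_k=h_k-I_r$.

Let $\hat f_k$ be determined by the eigenvalues $\lambda_{k,i}$ of $S_k$, satisfy $\sum_i\hat f_k(\lambda_{k,i})=0$, and converge to $f_k$ uniformly on $\cI_k$. For $\ell\ge2$, define
\[
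Z_\ell=\sum_{k_1\ne k_2\ne\cdots\ne k_\ell\ne k_1}\tr\big\{\hat f_{k_1}(S_{k_1})\cdots\hat f_{k_\ell}(S_{k_\ell})\big\},
\]
where only cyclically adjacent indices must differ.

\begin{thm}\label{thm:cycles}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, there are constants $b_\ell$ such that, under either hypothesis, any finite set of the variables $Z_\ell-b_\ell$ converges to independent normal variables with variances $2\ell\tr\cB(f,f)^\ell$. The means are $0$ under $\PP_0$ and $\tr\cB(f^*,f)^\ell$ under $\PP_1$. Under $\PP_0$, the convergence also holds conditionally on the sample eigenvalues.
\end{thm}

\subsection{The limiting likelihood ratio}

Put $\chi_k=\int f_k^*\otimes f_k^*\,d\mu_k$ and $\cB=\cB(f^*,f^*)$, and let $\rho$ be the spectral radius of $\cB$. The operator $\cM_k=I+\chi_k=\int h_k\otimes h_k\,d\mu_k$ is positive definite. For $0\le a\le1$, the matrix determinant lemma gives
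\begin{equation}\label{eq:det}
\det(I-a\cB)=\det\mathcal N(a)\prod_k\det(I+a\chi_k),\qquad
\mathcal N(a)=\sum_k(I+a\chi_k)^{-1}-(K-1)I .
\end{equation}

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{ass:1} and~\ref{ass:2} hold.

(i) If $\rho<1$, put $\sigma^2=-\frac12\log\det(I-\cB)$. Then
\[
\log\Lambda\Rightarrow N(-\sigma^2/2,\sigma^2)\text{ under }\PP_0,\qquad
\log\Lambda\Rightarrow N(\sigma^2/2,\sigma^2)\text{ under }\PP_1 .
\]
The two laws of the data are mutually contiguous, and every sequence of tests of asymptotic level $\alpha$ has limiting power at most $\Phi(\sigma-z_\alpha)$.

(ii) If $\rho\ge1$, the total variation distance between the two laws tends to one.
\end{thm}

Below the threshold, therefore, no estimator of the shared rank is consistent under both hypotheses, even if every population eigenvalue is known. For $r=1$, \eqref{eq:det} and the Perron--Frobenius theorem show that $\rho<1$ exactly when $\sum_k\chi_k/(1+\chi_k)<1$. If also $K=2$, then $\det(I-\cB)=1-\chi_1\chi_2$.

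The proof uses the next four lemmas, all under Assumptions~\ref{ass:1} and~\ref{ass:2}. The first identifies the posterior score. Here $\nabla$ is the gradient on $\cO^{p\times r}$ for the Frobenius metric.

\begin{lem}\label{lem:score}
We have $|\nabla\log\pi_k|\le Cp\|S_k\|$ everywhere, and
\[
\E_1\big|p^{-1}\nabla\log\pi_k(V)+g_k(S_k)V-V\big|^2\to0 .
\]
\end{lem}

Thus $\sqrt p\,V$ has, to leading order, the score of a Gaussian matrix with covariance operator $h_k(S_k)$. One consequence is that large overlaps can be discarded from the second moment of $\Lambda$.

\begin{lem}\label{lem:overlap}
Let $\rho<1$. Under $\PP_1$, draw $V'$ from the posterior given all the data, conditionally independently of $V$. Then $V^\top V'\to0$.
\end{lem}

Small overlaps need finer information. For one dataset, choose an eigenbasis $u_1,\dots,u_p$ of $S$ uniformly among all eigenbases, and put $\gamma_i=\sqrt p\,V^\top u_i\in\R^r$. Local laws such as \cite{KY} bound these vectors up to a factor $p^\eps$. We need a bound with no such loss.

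\begin{lem}\label{lem:six}
Under $\PP_1$, $p^{-1}\sum_i|\gamma_i|^6=O_P(1)$.
\end{lem}

Let $\pi^\circ$ be the density of $Y(Y^\top Y)^{-1/2}$ when $Y\sim N(0,h(S))$. For a sequence $\eps_p\to0$ and a constant $M\ge1$, set
\[
\cG(M)=\Big\{V:\ \pi(V)\le Me^{p\eps_p}\pi^\circ(V),\quad p^{-1}\sum_i|\gamma_i|^6\le M\Big\}.
\]
Call the sample spectrum \emph{regular} if it lies in $\cI$ and its empirical distribution is within $\eps_p$ of $\mu$ in bounded-Lipschitz distance. For deterministic $V,V'$ with $V^\top V'=Q$, let
\[
\varphi(Q)=\E_0\big[(\pi1_{\cG(M)})(V)\,(\pi1_{\cG(M)})(V')\ \big|\ \text{sample spectrum}\big].
\]
The eigenbasis is Haar distributed, so this depends on $(V,V')$ only through $Q$.

\begin{lem}\label{lem:kernel}
Fix $M$ and $(\eps_p)$. Uniformly over regular spectra, the following hold.

(i) For each $x\in\R^{r\times r}$,
\[
\limsup_p\varphi(x/\sqrt p)\le(\det\cM)^{-1/2}\exp\big\{\tfrac12\ip x{(I-\cM^{-1})x}\big\}.
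\]

(ii) For each $\eps>0$, there are $C,x_0>0$ such that, for large $p$ and $|Q|\le x_0$,
\[
\varphi(Q)\le C\exp\big\{\tfrac p2\ip Q{((1+\eps)I-\cM^{-1})Q}\big\}.
\]
\end{lem}

\subsection{A test that attains the envelope}

Theorem~\ref{thm:cycles} suggests the statistic $\sum_{\ell=2}^NZ_\ell/(2\ell)$ with $f=f^*$. The algorithm in Appendix~\ref{app:alg} estimates $f^*$ from the sample eigenvalues with a bandwidth $\eta$, and calibrates the statistic by random rotations. Its inputs include the blocks $T_k$ that specify the alternative, but not $D_k$ or $H_k$. Set $\sigma=\infty$ when $\rho\ge1$.

\begin{thm}\label{thm:test}
The test has level at most $\alpha$ under $\PP_0$, for every $p$ and all $D_k$. Suppose that Assumptions~\ref{ass:1} and~\ref{ass:2} hold and $0<\sigma\le\infty$. If $\eta\to0$ and $N\to\infty$ sufficiently slowly, its power converges to $\Phi(\sigma-z_\alpha)$.
\end{thm}

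\section{Examples}\label{sec:examples}

\subsection{The PSS model with weak shared spikes}

Let $H_k=\delta_1$ and $T_k=I+\Theta_k$, with $\|\Theta_k\|<\sqrt{c_k}$. On the support of $\mu$,
\[
\frac1{h(\lambda;1+\theta)}=1+\frac\theta c-\frac{\theta\lambda}{c(1+\theta)} .
\]
The right side vanishes at $\lambda=(1+\theta)(1+c/\theta)$, where $m=-\theta/(\theta+c)$. The measure $h(\cdot\,;t)\mu$ has Stieltjes transform $-1/\{z(1+tm(z))\}$. Evaluating it at that point gives $\int h(\cdot\,;1+\theta)h(\cdot\,;1+\theta')\,d\mu=(1-\theta\theta'/c)^{-1}$. Hence, when $\rho<1$,
\[
\sigma^2=-\frac12\log\det\Big(I-\sum_k\frac{\Theta_k\otimes\Theta_k}{c_k}\Big)+\frac12\sum_k\log\det\Big(I-\frac{\Theta_k\otimes\Theta_k}{c_k}\Big).
\]
The rotation between the shared eigenbases enters only through the first term. For $r=1$ the threshold is $\sum_k\theta_k^2/c_k=1$, which is the weighted-stacking threshold of \cite{BNIM} in our normalization.

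\subsection{A shared direction of average variance}

Let $K=2$, $r=1$, $c_1=c_2=c<1$ and $T_1=T_2=1$. Let $H_1=H_2$ be the law of $1/(2x)$, where $x$ follows the Marchenko--Pastur law of ratio $1/2$. This law has mean $1$, variance $1$ and support $[3-2\sqrt2,3+2\sqrt2]$, which we take as $\cD$. By Theorem~\ref{thm:cycles} with $f_k(\lambda)=\lambda-1$, every cycle statistic of the centered sample covariance matrices has the same limit under both hypotheses. This includes the centered version of $\tr(S_1S_2)$.

Here $zm=-(1+cw)$, where $w(z)=\int\lambda(z-\lambda)^{-1}d\mu$ solves $(c+z)w^2+(1+c-z)w+1=0$. On the support of $\mu$, this gives
\[
h(\lambda;1)=\frac{c(c+\lambda)}{(\lambda-1)^2+c^2}=-\mathrm{Re}\,\frac1{w_0(\lambda-z_0)},
\qquad z_0=1+ic,\quad w_0=w(z_0)=\frac{-i}{1+c+ic}.
\]
Evaluating the Stieltjes transform of $h\mu$ at $z_0$, we obtain
\[
\chi=\mathrm{Re}\,\frac1{cw_0(i-w_0)}-1=\frac{c+2}{c\{(c+2)^2+c^2\}} .
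\]
With $n_k=2p$, we have $\chi=10/13$, and the best limiting power at level $0.05$ is about $0.16$. With $n_k=2.5p$, we have $\chi=75/74$, and it is one.

\section{Discussion}\label{sec:discussion}

Sharing can be detected at proportional sample sizes without any spike, and its detectability has an exact description. The evidence is spread over all sample eigenvectors, so a procedure that keeps only the leading ones discards it.

Several questions remain. The envelope is pointwise in $(T_1,\dots,T_K)$, and we do not claim that one test attains it for all blocks at once. We give no rates for $\eta$ and $N$, and have not studied finite-sample power. We have not treated $c_k=1$, non-Gaussian data, or the critical window around $\rho=1$. It would also be useful to test for one more hidden direction when the null already contains a detectable shared subspace.

\appendix

\section{Algorithm for the rotation test}\label{app:alg}

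The inputs are the data, the blocks $T_k$, a level $\alpha$, a bandwidth $\eta$ and an integer $N\ge2$.
\begin{enumerate}
\item Let $\hat m_k(z)=n_k^{-1}\tr(X_k^\top X_k/n_k-z)^{-1}$. Form $\hat h_k$ from \eqref{eq:h}, replacing $c_k$ by $p/n_k$, $m_k(\lambda)$ by $\hat m_k(\lambda+i\eta)$ for $\lambda>0$, and $m_k(0)$ by $\hat m_k(0)$.
\item Put $\hat f_k=\hat h_k-p^{-1}\sum_i\hat h_k(\lambda_{k,i})$ and compute $\sum_{\ell=2}^NZ_\ell/(2\ell)$.
\item Reject if this exceeds the $(1-\alpha)$-quantile of the same statistic computed from $O_kS_kO_k^\top$, where $O_1,\dots,O_K$ are independent Haar orthogonal matrices.
\end{enumerate}

\section{Proofs}

Under $\PP_1$, write $P_\perp=I-VV^\top$ and $\beta_k=P_\perp S_kV$, and let $S_{k\perp}$ be the compression of $S_k$ to $\mathrm{span}(V)^\perp$. Given $V$, the $S_{k\perp}$ are independent and orthogonally invariant. Also, $V^\top X_k$ is independent of $(P_\perp X_k,W_k)$. Hence, given $V$ and all the $P_\perp X_k$,
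\begin{equation}\label{eq:beta}
\text{the }\beta_k\text{ are independent centered Gaussians with covariances }n_k^{-1}S_{k\perp}\otimes T_k .
\end{equation}
All moments of $\|S_k\|$ are bounded. We use this to pass from convergence in probability to convergence of moments.

\subsection{Useful lemmas}

We use asymptotic freeness of independent orthogonally invariant matrices \cite{CS}, and its second-order form due to Mingo and Popa \cite{MP}.

\begin{prop}\label{prop:free}
Take $K$ finite families of deterministic, symmetric, traceless $p\times p$ matrices of bounded norm. Suppose that the normalized joint moments of each family converge, and conjugate the families by independent Haar orthogonal matrices. If consecutive factors of $A_1\cdots A_\ell$ belong to different families, then $p^{-1}\tr(A_1\cdots A_\ell)\to0$.

The unnormalized traces of cyclically alternating products are asymptotically jointly normal, with means determined by the limiting moments. Products of different lengths are asymptotically uncorrelated. For equal lengths, the limiting covariance of $\tr(A_1\cdots A_\ell)$ and $\tr(A'_1\cdots A'_\ell)$ is
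\[
\sum_{j=1}^\ell\Big\{\prod_i\tau(A_i,A'_{j+i})+\prod_i\tau(A_i,A'_{j-i})\Big\}.
\]
Here indices are taken modulo $\ell$, and $\tau(A,A')$ is $\lim p^{-1}\tr AA'$ within a family and zero across families.
\end{prop}

For the assertion about means, note that the Weingarten expansion \cite{CS} writes the expected trace as $pP_1+P_0+O(1/p)$. Here $P_0,P_1$ are fixed polynomials in the normalized moments. The polynomial $P_1$ is the free moment, which vanishes for a traceless alternating product.

\begin{lem}\label{lem:words}
Let $\ell\ge2$ and $k_1\ne k_2\ne\cdots\ne k_\ell$. Let $A_i=f_i(S_{k_i})$, where $f_i$ is continuous and scalar with $\int f_i\,d\mu_{k_i}=0$. Under $\PP_1$,
\[
V^\top A_1P_\perp A_2P_\perp\cdots P_\perp A_\ell V\to0,
\qquad
V^\top A_1\cdots A_\ell V-\prod_i(V^\top A_iV)\to0 .
\]
\end{lem}

\begin{proof}
The second claim follows from the first by inserting $I=VV^\top+P_\perp$ between the factors. For the first, uniform approximation lets us take the $f_i$ to be polynomials.

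By block multiplication, the columns of $P_\perp f(S)V$ are combinations of vectors $S_\perp^ab$, where $b$ is a column of $\beta$. Likewise, $P_\perp f(S)P_\perp-f(S_\perp)$ is a combination of outer products of such vectors. The number of terms is bounded and the coefficients are $O_P(1)$. After expansion, each term is therefore $O_P(1)$ times a form
\[
b^\top S_{k\perp}^a\,\Pi\,S_{l\perp}^{a'}b',
\]
where $b$ and $b'$ are columns of $\beta_k$ and $\beta_l$. Here $\Pi$ is an alternating product of matrices $f_i(S_{k_i\perp})$ that neither begins with dataset $k$ nor ends with dataset $l$. It can be empty only if $k\ne l$.

By \eqref{eq:beta}, the form has conditional variance $O_P(1/p)$. Its conditional mean is zero if $k\ne l$. If $k=l$, the mean is a bounded multiple of $p^{-1}\tr(S_{k\perp}^{a+a'+1}\Pi)$. Splitting the first factor into a constant and a centered part, this tends to zero by asymptotic freeness.
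\end{proof}

\begin{lem}\label{lem:ibp}
Let $\pi$ be a smooth positive probability density on $\cO^{p\times r}$ and $\cA$ a linear operator on $\R^{p\times r}$. Then
\[
\E_\pi\ip{\nabla\log\pi(V)}{P_\perp\cA V}=p\,\E_\pi\ip V{\cA V}-\tr\cA+O(\|\cA\|),
\]
with a constant depending only on $r$.
\end{lem}

\begin{proof}
Let $\Omega$ range over $e_ae_b^\top-e_be_a^\top$ with $a<b$. Then $\sum_\Omega\Omega^2=-(p-1)I$ and $\sum_\Omega\ip{\Omega V}Y\Omega V=Y-VY^\top V$. Put $\Psi(V)=(I-VV^\top)\cA V$, so that $V^\top\Psi=0$.

By invariance of $dV$, the derivative of $\pi(V)\ip{\Omega V}{\Psi(V)}$ along $e^{s\Omega}V$ integrates to zero. Sum over $\Omega$. Since $Y\mapsto VY^\top V$ has rank $r^2$ and norm one, we get
\[
\E_\pi[\ip{\nabla\log\pi}\Psi+\tr D\Psi]=O(\|\cA\|).
\]
The differential $D\Psi[Y]=P_\perp\cA Y-YV^\top(\cA V)-VY^\top(\cA V)$ has trace $\tr\cA-p\ip V{\cA V}+O(\|\cA\|)$.
\end{proof}

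\subsection{Proof of Lemma~\ref{lem:h}}

Taking imaginary parts in $z=\zeta(m)$ gives $c\int s^2|m|^2|1+sm|^{-2}dH<1$ for $\im z>0$. If $m(\lambda)=-1/t$ for some $\lambda>0$, Fatou's lemma gives $c\int s^2(s-t)^{-2}dH\le1$. Hence
\begin{equation}\label{eq:nonzero}
1+tm(\lambda)\ne0\qquad(\lambda>0,\ t\in\cD).
\end{equation}
For $c>1$, the law $c\mu+(1-c)\delta_0$ is supported in $\cI^+$, so $m(0)>0$. This proves positivity and continuity.

By Proposition~\ref{prop:known}, the spectral measure of $S$ at a population eigenvector with eigenvalue $t$ converges to the law with Stieltjes transform $-1/\{z(1+tm(z))\}$. Cross terms between orthogonal population eigenvectors vanish. On $(0,\infty)$, this law has density $t\im m/(\pi\lambda|1+tm|^2)$, while $\mu$ has density $\im m/(\pi c)$. For $c>1$, their atoms at zero are $1/(1+tm(0))$ and $1-1/c$. The ratios are those in \eqref{eq:h}.\qed

\subsection{Proof of Theorem~\ref{thm:cycles}}

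Expand $\hat f_k=\sum_a\hat f_{k,a}E_a$ in a basis of the symmetric $r\times r$ matrices. Then $Z_\ell$ is a combination of traces $\tr(A_1\cdots A_\ell)$, with $A_i=\hat f_{k_i,a_i}(S_{k_i})$ and coefficients $\tr(E_{a_1}\cdots E_{a_\ell})$.

Under $\PP_0$, condition on the sample spectra and apply Proposition~\ref{prop:free} along subsequences on which the moments converge almost surely. The coefficients are invariant under cyclic shifts and reversal. Thus each of the $2\ell$ terms of the covariance formula contributes
\[
\sum_{k_1\ne\cdots\ne k_\ell\ne k_1}\tr\prod_i\int f_{k_i}\otimes f_{k_i}\,d\mu_{k_i}=\tr\cB(f,f)^\ell .
\]

Under $\PP_1$, insert $I=VV^\top+P_\perp$ at each of the $\ell$ cyclic positions. Terms containing both projections vanish by Lemma~\ref{lem:words} and the uniform convergence of $\hat f_k$. Therefore
\[
\tr(A_1\cdots A_\ell)=\tr\prod_i(V^\top A_iV)+\tr\prod_i(P_\perp A_iP_\perp)+o_P(1).
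\]
Each compression becomes traceless after subtracting $O_P(1/p)P_\perp$. This changes the last trace by $o_P(1)$, because deleting one factor leaves an alternating product, whose normalized trace tends to zero.

The compressions have the same limiting moments as the $A_i$. Their joint law is invariant under independent rotations of $\mathrm{span}(V)^\perp$, one for each dataset. By Proposition~\ref{prop:free} in dimension $p-r$, their traces have the same joint limit as under $\PP_0$. Finally, $V^\top\hat f_{k,a}(S_k)V\to\int f_{k,a}f_k^*\,d\mu_k$ by Lemma~\ref{lem:h}. Summing the first traces with their coefficients gives the shift $\tr\cB(f^*,f)^\ell$.\qed

\subsection{Proof of Lemma~\ref{lem:score}}

After a fixed rotation of the columns of $V$, assume that $T$ is diagonal.

\textbf{Step 1: the exact score.} As a function of $V$,
\[
\log\pi(V)=\mathrm{const}-\tfrac n2\tr(T^{-1}V^\top SV)+\log\E_W\exp\{-\tfrac n2\tr(WD^{-1}W^\top S)\}.
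\]
For skew-symmetric $\Omega\in\R^{r\times r}$, the derivative along $Ve^{s\Omega}$ is $-n\tr(T^{-1}V^\top SV\Omega)$. It is $o(p)$ in $L^2$, since $V^\top SV\to T$. For a direction $\Psi$ with $V^\top\Psi=0$, rotate $(V,W)$ by $\exp\{s(\Psi V^\top-V\Psi^\top)\}$. Differentiation gives
\begin{equation}\label{eq:score}
P_\perp\nabla\log\pi=-n(\beta T^{-1}-\Xi\beta),\qquad \Xi=\E[WD^{-1}W^\top\mid X,V].
\end{equation}
These formulas prove the gradient bound. Lemma~\ref{lem:h} gives $V^\top(g(S)V-V)\to0$, so it remains to treat the component orthogonal to $V$.

Fix a column index $j$. Let $v$, $b$ and $y$ be the $j$th columns of $V$, $\beta$ and $p^{-1}P_\perp\nabla\log\pi$. Put $t=T_{jj}$, $h_t=h(\cdot\,;t)$ and $g_t=1/h_t$. We must show that $e=y+P_\perp g_t(S)v$ tends to zero in $L^2$.

\textbf{Step 2: polynomial approximation.} The function
\[
F(A)=\log\E_W\exp\{-\tfrac n2\tr(WD^{-1}W^\top A)\}
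\]
is convex and orthogonally invariant on the symmetric operators on $\mathrm{span}(V)^\perp$, and $\Xi=-(2/n)\nabla F(S_\perp)$. Invariance gives $\Xi=\xi(S_\perp)$ for a scalar function $\xi$ determined by the spectrum of $S_\perp$, with $0\le\xi\le\|D^{-1}\|$. Apply monotonicity of $\nabla F$ to $S_\perp$ and to the matrix obtained by exchanging two of its eigenvalues. This shows that $\xi$ is nonincreasing.

Split $\cI^+$ into $J$ intervals of equal $\mu$-mass. For each such interval $U$,
\[
p^{-1}\tr\{\Xi1_U(S_\perp)\}=\E\big[p^{-1}\tr\{WD^{-1}W^\top1_U(S_\perp)\}\ \big|\ X,V\big].
\]
This converges to a constant, by Proposition~\ref{prop:known} in dimension $p-r$ and bounded convergence. So the average of $\xi$ over the eigenvalues in each interval converges to a constant. The oscillations of $\xi$ on the intervals sum to at most $C$. Hence a deterministic step function approximates $\xi$ in mean square over the nonzero eigenvalues, with error $C/J+o_P(1)$.

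Approximate that step function in $L^2(\mu)$ by a polynomial $\psi$. By \eqref{eq:beta},
\[
\E|(\Xi-\psi(S_\perp))b|^2=\frac tn\,\E\tr\{S_\perp(\xi-\psi)^2(S_\perp)\},
\]
and the limit superior can be made arbitrarily small. Now $b=P_\perp Sv$, and for every polynomial $f$, Lemma~\ref{lem:h} gives
\[
S_\perp P_\perp f(S)v=P_\perp Sf(S)v-\Big(\int fh_t\,d\mu\Big)P_\perp Sv+o_{L^2}(1).
\]
Use this inductively in \eqref{eq:score}, and approximate $g_t$ uniformly on $\cI$. For each $\eps>0$, we obtain a deterministic polynomial $f$ with $\limsup\E|e-P_\perp f(S)v|^2\le\eps^2$.

\textbf{Step 3: identification.} For any polynomial $f$, Lemma~\ref{lem:ibp} with $\cA=f(S)\otimes e_je_j^\top$ gives
\[
\E\ip y{P_\perp f(S)v}\to\int fh_t\,d\mu-\int f\,d\mu .
\]
Lemma~\ref{lem:h} gives
\[
\E\ip{P_\perp g_t(S)v}{P_\perp f(S)v}\to\int f\,d\mu-\int fh_t\,d\mu .
\]
Thus $\E\ip e{P_\perp f(S)v}\to0$. Since $e$ is bounded in $L^2$, Step 2 yields $\limsup\E|e|^2\le C\eps$ for every $\eps>0$.\qed

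\subsection{Proof of Lemma~\ref{lem:overlap}}

Let $L=\sum_kg_k(S_k)-(K-1)I$. Let $\cC$ be the posterior second moment of $V$, as an operator on $\R^{p\times r}$; it has trace $r$.

\textbf{Step 1: $\cC L$ is small.} The joint posterior is proportional to $\prod_k\pi_k$. By Lemma~\ref{lem:score}, its score divided by $p$ is $V-LV+o_{L^2}(1)$. Moreover, $V^\top(V-LV)\to0$. Lemma~\ref{lem:ibp} therefore gives
\[
\E\sup_{\|\cA\|\le1}\big|\E[\ip{LV}{\cA V}\mid\text{data}]-p^{-1}\tr\cA\big|\to0 .
\]
Taking $\cA$ of rank one shows that $\E\|\cC L\|\to0$.

\textbf{Step 2: an approximate solution of $Lx=V$.} Put $F_k=f_k^*(S_k)$, so that $g_k(S_k)=(I+F_k)^{-1}$. Define
\[
Y_k^0=V,\qquad Y_k^{j+1}=\sum_{l\ne k}F_lY_l^j,\qquad x_\ell=V+\sum_{j=0}^{\ell-1}\sum_kF_kY_k^j .
\]
For each $k$, we have $x_\ell=(I+F_k)\sum_{j<\ell}Y_k^j+Y_k^\ell$. Also, $\sum_k\sum_{j\le\ell}Y_k^j=V+(K-1)x_\ell$. Hence
\begin{equation}\label{eq:solve}
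Lx_\ell=V+\sum_k(g_k(S_k)-I)Y_k^\ell .
\end{equation}

Each $Y_k^j$ is a sum of terms $\Pi VE$. Here $E$ is a constant $r\times r$ matrix, and $\Pi$ is an alternating product of centered scalar functions of the $S_l$ that does not begin with dataset $k$. By Lemmas~\ref{lem:h} and~\ref{lem:words}, $V^\top Y_k^j\to A_k^j$, where $A^j=\cB^j(I_r,\dots,I_r)$.

Next, $(Y_k^j)^\top Y_k^j$ converges to a constant $\Gamma_k^j$, and
\begin{equation}\label{eq:gram}
\Gamma^{j+1}=\cB\Gamma^j+O(|A^j|^2)
\end{equation}
with a constant independent of $j$. To see this, expand the Gram matrix of $Y_k^{j+1}$. A term $(F_lY_l^j)^\top(F_{l'}Y_{l'}^j)$ with $l\ne l'$ involves only centered alternating products, so it converges to $(\chi_lA_l^j)^\top(\chi_{l'}A_{l'}^j)$. For $l=l'$, write $f_l^*=\sum_af_aE_a$. The term is then
\[
\sum_{a,b}E_a(Y_l^j)^\top(f_af_b)(S_l)Y_l^jE_b .
\]
The means of the $f_af_b$ contribute $\chi_l\Gamma_l^j$. By Lemma~\ref{lem:words}, their centered parts contribute a fixed quadratic expression in $A_l^j$. This proves \eqref{eq:gram} by induction.

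Since $\rho<1$, both $A^j$ and $\Gamma^j$ tend to zero as $j\to\infty$. Apply $\cC$ to \eqref{eq:solve}, and note that $|x_\ell|$ is bounded for fixed $\ell$. Letting $p\to\infty$ and then $\ell\to\infty$ gives $\E|\cC V|\to0$. Hence $\E\tr\cC^2=\E\ip V{\cC V}\to0$, and $\E|V^\top V'|^2\le r^2\E\|\cC\|\to0$.\qed

\subsection{Proof of Lemma~\ref{lem:six}}

We compare resolvents across scales, an idea used for Wigner matrices in \cite{CMS}. It suffices to treat one eigenvector $v$ of $\Sigma$ in the shared subspace. If $c>1$, the uniformly chosen basis of $\ker S$ satisfies $\E\sum_{\lambda_i=0}\ip{u_i}v^6\le15(p-n)^{-2}$. So only the nonzero eigenvalues matter.

Write $X^\top X/n=\sum_{j=1}^pd_jx_jx_j^\top/n$, where the $d_j$ are the population eigenvalues, $d_1$ belongs to $v$, and the $x_j$ are independent $N(0,I_n)$. For $z=E+i\eta$, let $\hat m$ be the normalized trace of the resolvent of this matrix. Let $R_j$ be the resolvent with the $j$th summand removed, and put $\hat m_j=n^{-1}\tr R_j$ and $q_j=n^{-1}x_j^\top R_jx_j$. The diagonal entries $G_j$ of $(S-z)^{-1}$ in the population eigenbasis satisfy the standard relations
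\begin{equation}\label{eq:res}
G_j=\frac{-1}{z(1+d_jq_j)},\qquad\sum_jG_j=n\hat m+\frac{n-p}z,\qquad|\hat m_j-\hat m|\le\frac1{n\eta}.
\end{equation}
A Stieltjes transform $G$ of a positive measure satisfies $|G'|\le|G|/\eta$. Consequently,
\begin{equation}\label{eq:scale}
|G(E+i\eta)|\le(\eta'/\eta)\,|G(E+i\eta')|\qquad(\eta'\ge\eta).
\end{equation}

\textbf{Step 1: a random scale for each coordinate.} Fix $E$ and a small $\eps>0$. Let $\eta_j$ be the supremum of those $\eta\in[1/p,1]$ for which $|q_j-\hat m_j|>\eps(1+|\hat m_j|)$, with $\eta_j=1/p$ if there are none. We have $|R_j/n|^2=\im\hat m_j/(n\eta)$ and $\|R_j/n\|\le1/(n\eta)$. The Hanson--Wright inequality thus bounds the probability of a deviation of half this size, at one $\eta$, by $4e^{-\kappa p\eta}$.

Take a union bound over a geometric grid of ratio $1+\eps/20$, and interpolate using $|G'|\le|G|/\eta$ for $q_j$ and $\hat m_j$. This gives
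\begin{equation}\label{eq:tail}
\PP(\eta_j\ge\eta)\le Ce^{-\kappa p\eta}\qquad(\eta>1/p),
\end{equation}
with constants depending on $\eps$ but not on $E$ or $j$.

\textbf{Step 2: a barrier.} Fix $E_0\in\cI^+$. The equation for $m$ shows that $m(E_0)\ne0$. By \eqref{eq:nonzero}, there is a closed disc $\Delta$ centered at $m(E_0)$ on which $|m|$ and $|1+sm|$, $s\in\cD$, are bounded below. The function $\zeta$ is analytic and nonconstant there, so we may choose the radius so that $\zeta\ne E_0$ on $\partial\Delta$.

Choose a small $\eta_0$ such that, for $|E-E_0|\le\eta_0$ and $0\le\eta\le\eta_0$, the point $m(z)$ lies in the concentric disc of half the radius, and $|\zeta-z|\ge\delta>0$ on $\partial\Delta$. Let $\mathcal E$ be the event that $\hat m(E+i\eta_0)$ lies in the interior of $\Delta$ for all such $E$. Then $\PP(\mathcal E)\to1$.

Fix such an $E$ and $\eta\in[1/(\eps p),\eta_0]$. By \eqref{eq:tail} and Markov's inequality, outside an event of probability $Ce^{-\kappa p\eta}$,
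\begin{equation}\label{eq:good}
\eta_1<\eta,\qquad\max_{j\ge1}\eta_j<\eta_0,\qquad p^{-1}\sum_{j\ge1}(\eta_j/\eta)1\{\eta_j\ge\eta\}\le\eps .
\end{equation}
We claim that $\mathcal E$ and \eqref{eq:good} force $\hat m(E+i\eta)\in\Delta$. Otherwise, let $\eta_*\in[\eta,\eta_0]$ be the largest height at which $\hat m\in\partial\Delta$. If $d_j\in\cD$, then at heights between $\max(\eta_*,\eta_j)$ and $\eta_0$ we have $q_j=\hat m+O(\eps)$, and hence $|G_j|\le C$. At $z=E+i\eta_*$ there are three cases.
\begin{itemize}
\item If $d_j\in\cD$ and $\eta_j<\eta$, then $G_j=-1/\{z(1+d_j\hat m)\}+O(\eps)$.
\item If $d_j\in\cD$ and $\eta_j\ge\eta$, then $|G_j|\le C\eta_j/\eta$ by \eqref{eq:scale}.
\item For the boundedly many other $j$, we have $|G_j|\le1/\eta\le\eps p$.
\end{itemize}
The constants in these bounds do not depend on $\eps$. Summing in \eqref{eq:res} gives $z=\zeta(\hat m)+O(\eps)+o(1)$. For small $\eps$ and large $p$, this contradicts $|\zeta-z|\ge\delta$ and proves the claim.

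\textbf{Step 3: moments.} The claim and $\eta_1<\eta$ give $|G_1(E+i\eta)|\le C$. By \eqref{eq:scale},
\[
\PP\big(\mathcal E,\ |G_1(E+i/p)|>Cy\big)\le Ce^{-\kappa y}\qquad(1/\eps\le y\le p\eta_0).
\]
Since $|G_1(E+i/p)|\le p$ always, $\E[|G_1(E+i/p)|^3;\mathcal E]\le C$. Covering $\cI^+$ by finitely many neighborhoods gives $\int_{\cI^+}|G_1(E+i/p)|^3dE=O_P(1)$. Finally,
\[
\im G_1(E+i/p)\ge\frac p2\sum_{|\lambda_i-E|\le1/p}\ip{u_i}v^2 .
\]
Cubing and integrating yields $p^2\sum_{\lambda_i\in\cI^+}\ip{u_i}v^6=O_P(1)$.\qed

\subsection{Proof of Lemma~\ref{lem:kernel}}

Put $d=r^2$. For independent uniform $V,V'$, the matrix $V^\top V'$ is distributed as a corner of a Haar orthogonal matrix. Its law $\omega_p$ has density
\begin{equation}\label{eq:corner}
(1+o(1))(p/2\pi)^{d/2}\det(I-Q^\top Q)^{(p-2r-1)/2},\qquad\|Q\|<1,
\end{equation}
where the $o(1)$ does not depend on $Q$.

\textbf{Step 1: from a point to a small cube.} For a regular spectrum, $\log\pi$ is $Cp$-Lipschitz by Lemma~\ref{lem:score}. So is $\log\pi^\circ$. Indeed, in polar coordinates,
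\[
\pi^\circ(V)\propto\int_{A\succ0}(\det A)^{(p-r-1)/2}\exp\big\{-\tfrac12\ip{VA^{1/2}}{g(S)(VA^{1/2})}\big\}\,dA .
\]
Moving $V$ by $\delta$ multiplies the exponent by $1+O(\delta)$, uniformly in $A$. Rescaling $A$ shows that the integral changes by a factor $(1+O(\delta))^{pr/2}$. Hence any $O(1/p)$-neighborhood of $\cG(M)$ lies in $\cG(M')$ for some constant $M'$.

For $|Q|\le1/2$, realize the overlap $Q$ by $V'=VQ+\tilde V(I-Q^\top Q)^{1/2}$, with a fixed frame $\tilde V\perp V$. This map is Lipschitz in $Q$. Let $U$ be the cube of side $s/p$ centered at $Q$, with $0<s\le1$, and let $\nu$ be the subprobability measure $\pi1_{\cG(M')}\,dV$. Comparing $Q$ with each point of $U$ and averaging gives
\begin{equation}\label{eq:cube}
\varphi(Q)\le e^{Cs}\,\frac{(\nu\otimes\nu)(V^\top V'\in U)}{\omega_p(U)} .
\end{equation}

\textbf{Step 2: random signs.} We have $pV^\top V'=\sum_ia_i$, where $a_i=\gamma_i\gamma_i'^\top$. The reflection $I-2u_iu_i^\top$ commutes with $S$. It therefore preserves $\nu$, and it changes only the sign of $\gamma_i$. Thus the numerator of \eqref{eq:cube} equals
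\[
\int\PP_\epsilon\Big(\sum_i\epsilon_ia_i\in pU\Big)\,d(\nu\otimes\nu),
\]
where the $\epsilon_i$ are independent uniform signs.

Draw $\lambda\sim\mu$ and then independent $\gamma,\gamma'\sim N(0,h(\lambda))$, and let $\mathsf a$ be the law of $\gamma\gamma'^\top$. Its covariance is $\cM$. Call $(a_i)$ \emph{$\delta$-typical} if its empirical law is within $\delta$ of $\mathsf a$ in bounded-Lipschitz distance.

In the definition of $\pi^\circ$, the vectors $Y^\top u_i$ are independent $N(0,h(\lambda_i))$. Also, $Y^\top Y/p$ is close to $I_r$ outside an event of exponentially small probability. Hoeffding's inequality, applied to finitely many test functions, shows that atypical arrays have $\pi^\circ\otimes\pi^\circ$-probability at most $e^{-\kappa(\delta)p}$ for large $p$. Since $\nu\le M'e^{p\eps_p}\pi^\circ\,dV$, they have exponentially small mass under $\nu\otimes\nu$ as well.

On $\cG(M')^2$, the Cauchy--Schwarz inequality gives $p^{-1}\sum_i|a_i|^3\le M'$. Hence the second moments of $\delta$-typical arrays converge to $\cM$ as $\delta\to0$. For each fixed $B$ and all small $\delta$, typical arrays also satisfy
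\begin{equation}\label{eq:sin}
\sum_{|a_i|\le1}\sin^2\ip\xi{a_i}\ge\kappa p|\xi|^2\qquad(|\xi|\le B),
\end{equation}
with $\kappa$ independent of $\delta$. Indeed, the functions $a\mapsto(1-|a|)_+|\xi|^{-2}\sin^2\ip\xi a$ are uniformly bounded and Lipschitz. Together with their limits as $\xi\to0$, they form a compact family. Each has positive $\mathsf a$-integral, because $\ip\xi{\gamma\gamma'^\top}$ has no atoms for $\xi\ne0$.

\textbf{Step 3: proof of (i).} We use the Fourier argument of Stone \cite{Stone}. Let $\delta\to0$ slowly enough that the atypical mass is $o(p^{-d/2})$. Take an integrable majorant $\psi$ of the indicator of the centered cube of side $s$, with compactly supported Fourier transform. Its integral can be made arbitrarily close to $s^d$.

The characteristic function of $\sum_i\epsilon_ia_i$ is $\prod_i\cos\ip\xi{a_i}$. By \eqref{eq:sin}, its modulus is at most $e^{-\kappa p|\xi|^2/2}$ on the support of $\hat\psi$. At $\xi/\sqrt p$ it converges to $e^{-\ip\xi{\cM\xi}/2}$, by the third-moment bound. Fourier inversion and dominated convergence give, uniformly over typical arrays,
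\[
p^{d/2}\,\E_\epsilon\psi\Big(\sum_i\epsilon_ia_i-\sqrt p\,x\Big)\to\frac{e^{-\ip x{\cM^{-1}x}/2}}{(2\pi)^{d/2}(\det\cM)^{1/2}}\int\psi .
\]
For $Q=x/\sqrt p$, \eqref{eq:corner} gives $p^{d/2}\omega_p(U)\to s^d(2\pi)^{-d/2}e^{-|x|^2/2}$. Substitute both limits in \eqref{eq:cube}. Then let $\int\psi\downarrow s^d$ and $s\downarrow0$.

\textbf{Step 4: proof of (ii).} Take $s=1$ and fix one majorant $\psi$. Given $\eps'>0$, fix $\delta$ so that typical arrays satisfy \eqref{eq:sin} and have second moment at most $\cM+\eps'I$. Tilt the signs by $\exp\ip\theta{\sum_i\epsilon_ia_i}$, where $\theta=(\cM+\eps'I)^{-1}Q$. For small $x_0$ we have $|\theta|\le1$.

Under the tilted law, the characteristic function of $\epsilon_ia_i$ has squared modulus $1-\sin^2\ip\xi{a_i}/\cosh^2\ip\theta{a_i}$. By \eqref{eq:sin} and Fourier inversion, every unit cube has tilted probability at most $Cp^{-d/2}$. Undoing the tilt and using $\cosh u\le e^{u^2/2}$ gives
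\[
\PP_\epsilon\Big(\sum_i\epsilon_ia_i\in pU\Big)\le Cp^{-d/2}\exp\big\{-\tfrac p2\ip Q{(\cM+\eps'I)^{-1}Q}\big\}.
\]
If $x_0$ is small enough, the right side also dominates the exponentially small atypical mass. Moreover, \eqref{eq:corner} then gives $\omega_p(U)\ge\kappa p^{-d/2}e^{-(1+\eps')p|Q|^2/2}$. Substitution in \eqref{eq:cube}, with $\eps'$ small relative to $\eps$, proves (ii).\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Theorem~\ref{thm:cycles} to $f^*$, centered empirically. The statistic $U_N=\sum_{\ell=2}^N(Z_\ell-b_\ell)/(2\ell)$ satisfies
\begin{equation}\label{eq:UN}
U_N\Rightarrow N(0,\sigma_N^2)\text{ under }\PP_0,\qquad U_N\Rightarrow N(\sigma_N^2,\sigma_N^2)\text{ under }\PP_1,
\end{equation}
where $\sigma_N^2=\sum_{\ell=2}^N\tr\cB^\ell/(2\ell)$. The summands are nonnegative, being variances, and $\tr\cB=0$. If $\rho<1$, then $\sigma_N^2\uparrow\sigma^2$.

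If the $\sigma_N$ are bounded, then $\det(I-a\cB)=\exp(-\sum_\ell a^\ell\tr\cB^\ell/\ell)$ stays away from zero for complex $|a|<1$, which forces $\rho<1$. So $\rho\ge1$ implies $\sigma_N\to\infty$, and \eqref{eq:UN} proves (ii). From now on, assume $\rho<1$.

\textbf{Step 1: the truncation has high probability.} Consider one dataset under $\PP_1$. Let $A$ be an independent $r\times r$ standard Wishart matrix with $p$ degrees of freedom, and put $Y=VA^{1/2}$. Given $X$, the density of $Y$ relative to the standard Gaussian law is $\pi(\mathsf V(Y))$, where $\mathsf V(Y)=Y(Y^\top Y)^{-1/2}$. Its score relative to $N(0,h(S))$ is
\[
\nabla_Y\log\pi(\mathsf V(Y))-Y+g(S)Y .
\]
At $\sqrt p\,V$, the operator $\sqrt p\,D\mathsf V$ is the orthogonal projection onto the tangent space at $V$. At $Y$, it differs from this projection by $O(\|A/p-I\|)$ when $A/p$ is near $I$. Its norm is always at most $C\|pA^{-1}\|^{1/2}$, whose fixed moments are bounded for large $p$. Thus the relative score equals
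\[
\sqrt p\,\{p^{-1}\nabla\log\pi(V)-V+g(S)V+o_{L^2}(1)\}.
\]
By Lemma~\ref{lem:score}, its mean square is $o(p)$.

The Gaussian logarithmic Sobolev inequality \cite{Gross} bounds the relative entropy by $\frac12\|h(S)\|$ times the conditional mean square of the relative score. Relative entropy decreases under the map $\mathsf V$, so $\E\,\mathrm{KL}(\pi\,\|\,\pi^\circ)=o(p)$. The negative part of a log density ratio has mean at most one. Therefore $\log(\pi/\pi^\circ)(V)=o_P(p)$.

Choose $\eps_p\to0$ sufficiently slowly. Let $\mathcal E_M(V)$ be the event that all $K$ spectra are regular and $V\in\bigcap_k\cG_k(M)$. Together with Lemma~\ref{lem:six}, we have shown that
\[
\delta_M:=\limsup_p\PP_1(\mathcal E_M(V)^c)\to0\qquad(M\to\infty).
\]

\textbf{Step 2: a localized second moment.} By \eqref{eq:det}, the symmetric operator $\mathcal N(a)$ is nonsingular on $[0,1]$. Since $\mathcal N(0)=I$, it follows that $\mathcal N(1)\succ0$. Fix $M$, choose $\eps$ with $\mathcal N(1)\succ K\eps I$, and take $x_0$ from Lemma~\ref{lem:kernel}(ii). Define
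\[
\tilde\Lambda=1_{\mathcal E_M(V)}\int1_{\mathcal E_M(V')}\,1\{|V^\top V'|\le x_0\}\prod_k\pi_k(V')\,dV'\le\Lambda .
\]
Under $\PP_1$, the pair consisting of $V$ and the data has density $\prod_k\pi_k(V)$ relative to $dV\otimes\PP_0$. The datasets are independent under $\PP_0$, so
\[
\E_1\tilde\Lambda=\E_0\Big[1\{\text{all spectra regular}\}\int_{|Q|\le x_0}\prod_k\varphi_k(Q)\,d\omega_p(Q)\Big].
\]
Substitute $Q=x/\sqrt p$. By \eqref{eq:corner} and Lemma~\ref{lem:kernel}(ii), the integrand is at most $C\exp\{-\frac12\ip x{(\mathcal N(1)-K\eps I)x}\}$. The reverse Fatou lemma, Lemma~\ref{lem:kernel}(i) and \eqref{eq:det} give
\[
\limsup_p\E_1\tilde\Lambda\le\Big(\det\mathcal N(1)\prod_k\det\cM_k\Big)^{-1/2}=e^{\sigma^2}.
\]

By \eqref{eq:LR}, $\tilde\Lambda/\Lambda$ is the conditional probability that $\mathcal E_M(V)$, $\mathcal E_M(V')$ and $|V^\top V'|\le x_0$ all hold, where $V'$ is a posterior draw. Jointly with the data, $V'$ has the same law as $V$. Lemma~\ref{lem:overlap} therefore gives $\limsup\E_1(1-\tilde\Lambda/\Lambda)\le2\delta_M$. For any $B>0$,
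\[
\min(\Lambda,B)\le\tilde\Lambda+B(1-\tilde\Lambda/\Lambda).
\]
Letting $p\to\infty$ and then $M\to\infty$, we obtain
\begin{equation}\label{eq:second}
\limsup_p\E_1\min(\Lambda,B)\le e^{\sigma^2}\qquad\text{for every }B .
\end{equation}

\textbf{Step 3: identification of the limit.} By \eqref{eq:second}, $\Lambda$ is tight under $\PP_1$, and hence uniformly integrable under $\PP_0$. Take any subsequence along which $(\Lambda,U_2,U_3,\dots)$ converges in law under $\PP_0$, to $(\bar\Lambda,\bar U_2,\bar U_3,\dots)$. Then $\E\bar\Lambda=1$, and \eqref{eq:second} gives $\E\bar\Lambda^2\le e^{\sigma^2}$.

By \eqref{eq:UN}, $\bar U_N$ has law $N(0,\sigma_N^2)$, and has law $N(\sigma_N^2,\sigma_N^2)$ after reweighting by $\bar\Lambda$. For $\Lambda_N=\exp(\bar U_N-\sigma_N^2/2)$, it follows that $\E\Lambda_N^2=\E\bar\Lambda\Lambda_N=e^{\sigma_N^2}$. Hence
\[
\E(\bar\Lambda-\Lambda_N)^2\le e^{\sigma^2}-e^{\sigma_N^2}\to0\qquad(N\to\infty).
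\]
Thus $\log\bar\Lambda\sim N(-\sigma^2/2,\sigma^2)$ for every such subsequence. Le Cam's first and third lemmas give mutual contiguity and the limit under $\PP_1$. The Neyman--Pearson lemma gives the power bound.\qed

\subsection{Proof of Theorem~\ref{thm:test}}

Under $\PP_0$, given their spectra, the $S_k$ are independent Haar conjugates. The rotation distribution is therefore the exact conditional null distribution, which proves the claim about the level.

For fixed $\eta$, $\hat m_k(\lambda+i\eta)\to m_k(\lambda+i\eta)$ uniformly on $\cI_k^+$. Also, $\hat m_k(0)\to m_k(0)$ when $c_k>1$. By continuity of $m_k$ and \eqref{eq:nonzero}, $\hat f_k\to f_k^*$ uniformly on $\cI_k$ if $\eta\to0$ sufficiently slowly. Thus \eqref{eq:UN} holds for the estimated statistic.

The spectra have the same law under both hypotheses. When $\sigma_N>0$, the conditional part of Theorem~\ref{thm:cycles} shows that the rotation quantile converges to $\sum_{\ell=2}^Nb_\ell/(2\ell)+\sigma_Nz_\alpha$. For fixed $N$, the power therefore converges to $\Phi(\sigma_N-z_\alpha)$. Since $\sigma_N\uparrow\sigma$, a diagonal argument completes the proof.\qed

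\end{document}
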